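# The Hardness of Random Selection with Short Responses under Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an authentication protocol based on random selection, the prover answers a challenge $u\in\{0,1\}^n$ with $f_l(u)$, where $l$ is a hidden random index and $f_1,\dots,f_L$ are secret linear functions with $a$ output bits. Krause and Hamann attacked the corresponding learning problem $RandomSelect(L,n,a)$ in time $n^{O(L)}$ for $a=O(\log n)$ and conjectured that their attack is optimal. We prove this conjecture up to a constant factor in the exponent, for uniformly random keys, under a Learning Parity with Noise (LPN) assumption: LPN in dimension $k$ with noise rate $k^{-\delta}$ is hard for polynomial-size circuits, for one arbitrarily small $\delta>0$. For every $C$ there is then a $\gamma>0$ such that, for every fixed $L$ and all $a\le C\log n$, such circuits distinguish $o(n^{\gamma L})$ examples from random strings only with vanishing advantage. The constant $\gamma$ is very small. For fixed $L=2^a$ we obtain the explicit exponent $\delta(L/2+1)$.

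**Keywords:** Lightweight Cryptography, Learning Parity with Noise, Algebraic Attacks, Average-Case Complexity

## 1 Introduction

Linear functions over $GF(2)$ are cheap enough for RFID tags, but an eavesdropper learns them by Gaussian elimination. Two ways of preventing this have been proposed. The protocols descending from Hopper and Blum [11] add biased noise to each response, and their security against passive attacks follows from the hardness of LPN. The protocols in [7], [13], and [3] use random selection. Here the key consists of $L$ linear functions $f_1,\dots,f_L:\{0,1\}^n\to\{0,1\}^a$. In the basic protocol, the prover answers a random challenge $u$ with $f_l(u)$ for a fresh random index $l$, and the verifier accepts any of the $L$ possible values.

Krause and Hamann [12] asked how much security the second principle provides. They introduced the problem $RandomSelect(L,n,a)$ of learning the key from such examples and solved it by linearization with $O(n^L)$ unknowns. Their algorithm needs $2^a\ge L$, and its last step is analyzed for random keys with $a=\Theta(\log n)$. They conjectured that the cost of solving their linear system is a lower bound for the problem.

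In this paper, we derive a lower bound of the form $n^{\Omega(L)}$ in that setting. Inputs, indices, and keys are all uniformly distributed, and $a$ may be any constant multiple of $\log n$. The only assumption is that LPN in dimension $k$ with noise rate $k^{-\delta}$ is hard for polynomial-size circuits for some $\delta>0$. (The case $\delta=1/2$ underlies the cryptosystem of Alekhnovich [1], and smaller $\delta$ gives a weaker assumption.) Under this assumption:

- For fixed $L$ and $a=O(\log n)$, the complexity of $RandomSelect(L,n,a)$ on random keys is $n^{\Theta(L)}$.
- For logarithmic $L$ and a slightly superlogarithmic $a$, the basic protocol is secure against all passive adversaries of polynomial size.
- For fixed $L=2^a$, efficient algorithms need $\Omega(n^{\delta(L/2+1)})$ examples. For $L=8$ and $a=3$, this is $\Omega(n^{5\delta})$.

We do not obtain the exact exponent conjectured in [12]. The constant in the first bound depends on $\delta$ and on $a/\log n$, and it is far too small to justify concrete parameters.

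Random selection can be viewed as LPN with structured noise, for which Arora and Ge [4] gave linearization attacks. Bartusek, Lepoint, Ma, and Zhandry [5] proved hardness for one structured distribution on pairs of noise bits, given a limited number of examples. Golowich, Moitra, and Rohatgi [10] reduced LPN to LPN with weakly dependent noise, and Li, Mao, and Zhou [14] treated further classes of distributions. The last two works allow any polynomial number of examples, so they cannot cover random selection with fixed $L$. Chen, De, and Vijayaraghavan [6] showed that a mixture of two subspaces is LPN-hard to learn if one is a hyperplane of the other, and easy if they are incomparable. The subspaces in $RandomSelect$ all have the same dimension, so this hardness result does not apply either.

We use three known ideas. Applying random affine maps to LPN examples, and correcting the resulting distribution by a perturbation argument, comes from [10] and builds on [2]. Replacing uniform inputs by noisy codewords is the lossy-mode technique of [9], [8], and [15]. The expander codes are those of Sipser and Spielman [16]. The new ingredients are a reduction which needs only few directions of noise, and a construction which makes one of the $L$ functions fit each example exactly while rarely making a second one fit.

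Section 2 states the results and turns random selection into a noise distribution. Section 3 gives a direct reduction, which settles fixed $a$. Sections 4 and 5 supply the two new ingredients and prove the main theorem. Section 6 discusses what remains open. Appendix A constructs the code we need, and appendix B proves the matching upper bound.

## 2 The Approach

All vectors are over $\mathbb F=GF(2)$, and logarithms are to base 2. We write $q=2^a$ and $M=aL$. A vector $y\in\mathbb F^M$ consists of $L$ *blocks* $y_1,\dots,y_L\in\mathbb F^a$. Distance between distributions means total variation distance.

**Definition 1.** *A source $\mathcal S$ draws a secret once and then outputs independent examples. By $\mathrm{adv}(\mathcal S;m,T)$ we denote the largest advantage of a circuit of size $T$ in distinguishing $m$ examples from $m$ uniform strings. We use three sources.*

*a) $RS(L,n,a)$ draws uniform linear functions $f_1,\dots,f_L:\mathbb F^n\to\mathbb F^a$ and outputs $(u,f_l(u))$ for $u\in_U\mathbb F^n$ and $l\in_U[L]$.*

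*b) The LPN source draws $s\in_U\mathbb F^k$ and outputs $(x,\langle x,s\rangle+e)$, where $x\in_U\mathbb F^k$ and $\Pr[e=1]=k^{-\delta}$. We denote by $\varepsilon_\delta(k,T)$ its advantage for size $T$ and any number of examples.*

*c) For a distribution $\chi$ on $\mathbb F^D$, the source $\mathcal H_N(\chi)$ draws $S\in_U\mathbb F^{D\times N}$ and outputs $(u,Su+y)$ for independent $u\in_U\mathbb F^N$ and $y\sim\chi$.*

The assumption $\mathrm{LPN}_\delta$ says that $\varepsilon_\delta(k,T)$ is negligible for every polynomial $T=T(k)$. Throughout, $T'$ stands for $T$ plus $m$ times a fixed polynomial in the dimensions and list lengths involved. The random choices of our reductions can be hard-wired by averaging, so they need not be efficiently samplable.

**Theorem 1** *For every $\delta\in(0,1)$ there are constants $A$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le C\le\sqrt{\log n}$, and put*
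$$\gamma=2^{-AC^2},\qquad k=\lfloor n^{\delta/8}\rfloor,\qquad k'=\lceil k^{5/\delta}\rceil .$$
*If $a\le C\log n$ and $L\le n^{\delta^2/72}$, then for all $m\ge1$ and $T$,*
$$\mathrm{adv}(RS(L,n,a);m,T)\le 2m\,n^{-\gamma L}+\varepsilon_\delta(k,T')+2\,\varepsilon_\delta(k',T'),$$
*where $T'=T+m\,n^{O(1)}$.*

**Proof:** See section 5.

**Corollary 1** *Assume $\mathrm{LPN}_\delta$, and consider uniformly random keys and adversaries of polynomial size.*

*a) Fix $C$ and $L$, and let $a\le C\log n$. From $o(n^{\gamma L})$ examples, an adversary finds even one of the $f_l$ only with probability $o(1)$.*

*b) Fix $C$, let $a\le C\log n$, and let $L\to\infty$ with $L\le n^{\delta^2/72}$. Then the examples are pseudorandom, and an adversary finds one of the $f_l$ only with negligible probability.*

*c) Let $L=\lceil\log n\rceil$ and $a=\lfloor(\log\log n)^{1/3}\log n\rfloor$. An eavesdropper on the basic protocol answers a fresh challenge acceptably only with negligible probability.*

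**Proof:** Each $f_l$ predicts the first response bit of a fresh example with probability at least $\frac12+\frac1{2L}$. On uniform strings, every function succeeds with probability $\frac12$. By Hoeffding's inequality, $L^2\log^2 n$ further examples turn a learner into a distinguisher with negligible loss. This gives a) and b).

For c), note that $\gamma L\to\infty$. An answer that is accepted with probability $\rho$ equals the honest response with probability at least $\rho/L$, whereas a uniform response is guessed with probability $2^{-a}$. Hence $\rho\le L(2^{-a}+\mathrm{adv})$, which is negligible. □

For fixed $a$, a simpler argument gives much better constants.

**Theorem 2** *Fix $a$ and $L$, and suppose that there is a binary linear code of length $a+L-1$, dimension $a$, and minimum distance $\Delta$. Under $\mathrm{LPN}_\delta$, for polynomial $m$ and $T$,*
$$\mathrm{adv}(RS(L,n,a);m,T)\le O(m\,n^{-\delta\Delta})+n^{-\omega(1)} .$$

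**Proof:** See section 3.

For $L=2^a$, appending all nonzero parities to the message gives $\Delta=L/2+1$.

Both proofs start from the *selection noise* $\nu$. This is the distribution on $\mathbb F^M$ obtained by setting a uniformly chosen block to zero and choosing the other blocks uniformly.

**Theorem 3** *If $n\ge N+M$, then*
$$\mathrm{adv}(RS(L,n,a);m,T)\le\mathrm{adv}(\mathcal H_N(\nu);m,T')+2^{M-n}.$$

**Proof:** Given an example $(u,v)$ with $v=Su+y$, choose $w\in_U\mathbb F^a$ and form
$$u'=(u,\ v_1+w,\ \dots,\ v_L+w),$$
padded with random bits to length $n$. The matrix $F=[\,S\mid I_M\mid 0\,]$ has rank $M$ and satisfies $Fu'=(y_1+w,\dots,y_L+w)$.

Condition on the block $l$ which was set to zero. Then $Fu'$ is uniform and independent of $u$, so $u'$ is uniform. Moreover, $w$ is the $l$-th block of $Fu'$. Thus $(u',w)$ is an example for the key whose $L$ matrices are stacked in $F$.

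Choose one uniform invertible matrix $U$ and output $(U^{-1}u',w)$. The key becomes $FU$, which is uniform among the matrices of rank $M$ and hence within distance $2^{M-n}$ of a uniform matrix. The same transformation maps uniform strings to uniform strings. □

It remains to manufacture $\nu$ from LPN noise, with an error of $n^{-\Omega(L)}$ per example. We proceed in three steps.

(1) Any affine image of LPN noise can be simulated if its directions span the whole space.

(2) The spanning condition can be dropped if a few additional random directions are tolerated.

(3) The selection noise is very close to a distribution of this second kind.

## 3 On Simulating Noise with Spanning Directions

We write LPN examples as row vectors $(x,b)$ and directions as column vectors.

**Theorem 4** *Let $(d_0,d_1,\dots,d_R)$ be a random list of vectors in $\mathbb F^D$. Suppose that, with probability at least $1-\rho$, we have $R\le R_0$ and $d_1,\dots,d_R$ span $\mathbb F^D$. Let $\chi$ be the distribution of $d_0+\sum_{i\ge1}e_id_i$, where the $e_i$ are independent bits of mean $k^{-\delta}$. Then for $N\ge Dk$,*
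$$\mathrm{adv}(\mathcal H_N(\chi);m,T)\le\varepsilon_\delta(k,T')+2m\rho .$$

**Proof:** For each output example, draw a list. If it is bad, output anything. Otherwise take $R$ LPN examples $(x_i,b_i)$ and form
$$X=\sum_i d_ix_i\in\mathbb F^{D\times k},\qquad v=d_0+\sum_i b_id_i .$$
Then $v=Xs+y$ with $y=d_0+\sum_i e_id_i$. As the $d_i$ span, $X$ is uniform even when conditioned on the list and the noise bits.

Let $u$ be $X$, padded with random bits to length $N$. Output $(u,v+S'u)$, where $S'$ is one uniform matrix used for all examples. This equals $(u,Su+y)$, where $S$ is the sum of $S'$ and the linear map $u\mapsto Xs$. The matrix $S$ is uniform and independent of all pairs $(u,y)$. Hence the output is within distance $m\rho$ of $\mathcal H_N(\chi)$.

If the $(x_i,b_i)$ are uniform instead, then $[X\mid v]$ is uniform for every good list. In this case the output is within distance $m\rho$ of uniform. □

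**Proof of Theorem 2:** Let $k=\lfloor n/M\rfloor-1$ and $\eta=k^{-\delta}$. Write the code in systematic form as $E_1\mapsto(E_1,\varphi_2(E_1),\dots,\varphi_L(E_1))$. Consider a vector $y^0$ with a zero block, which we number as the first. For $E\in\mathbb F^M$ define
$$y_1=E_1,\qquad y_l=(1+\varphi_l(E_1))\,y^0_l+E_l\quad(2\le l\le L).$$
This is an affine bijection which maps $0$ to $y^0$. If $y$ has no zero block, then $E_1\ne0$, and $E_l\ne0$ whenever $\varphi_l(E_1)=1$. So $E$ has weight at least $\Delta$.

Let $E$ consist of independent bits of mean $\eta$. For $y^0$ and $y$ in the support of $\nu$, let $Q(y^0,y)$ be the resulting transition probability. The matrix $Q$ has constant size and equals $I+O(\eta)$. Thus $\mu=\nu Q^{-1}=\nu+O(\eta)$ is positive for large $n$.

Weighting the starting points by $\mu$ produces exactly $\nu$ on its support, and mass $O(\eta^\Delta)$ outside. After normalizing $\mu$, the distribution of $y$ is therefore within $O(\eta^\Delta)$ of $\nu$. Now apply Theorem 4 with $N=Mk$ and $\rho=0$, and then Theorem 3. □

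This argument fails in two ways when $a$ grows. First, for fixed $L$ the distance $\Delta$ drops to 2, since a block has too many directions of noise. Second, a single error creates additional zero blocks. This happens with probability at least about $\eta>1/n$, while $\nu$ has a second zero block only with probability about $L/q$. The next two sections remove these obstacles in turn.

## 4 On Simulating Noise with Few Directions

**Definition 2.** *A probe is a pair $(l,z)$, where $l\in_U[L]$ and $z\in\mathbb F^M$ is uniform in block $l$ and zero elsewhere. A scheme of rate $\eta$ is an experiment of the following form.*

*a) A random seed determines vectors $d_0,d_1,\dots,d_R\in\mathbb F^M$, where $R\le L$. Let $V$ be the span of $d_1,\dots,d_R$.*

*b) Independently of the seed, we draw an integer $t\ge0$ with $\Pr[t\ge i]=\eta^i$ and independent probes $(l_1,z_1),\dots,(l_t,z_t)$. The $i$-th probe receives a reaction $r_i\in V$, which depends only on the seed and on $l_1,\dots,l_i$.*

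*c) With independent bits $e_i,e_i'$ of mean $\eta$, the noise of the scheme is*
$$y=d_0+\sum_{i=1}^R e_id_i+\sum_{i=1}^t e_i'(z_i+r_i).\tag{1}$$

*The $i$-th probe is said to fire if $e_i'=1$.*

The reactions may depend on the positions of the probes in an arbitrary, nonlinear way. They only must not look ahead.

**Theorem 5** *Let $k$ be sufficiently large, $M\le k$, $k'=\lceil k^{5/\delta}\rceil$, and $N=M(k+1)k'+Mk$. If $\chi$ is the noise distribution of a scheme of rate $\eta=k^{-\delta}$, then*
$$\mathrm{adv}(\mathcal H_N(\chi);m,T)\le\varepsilon_\delta(k,T')+2\,\varepsilon_\delta(k',T')+6m2^{-k}.$$

**Proof:** The matrix $X$ from the proof of Theorem 4 now has low rank. We hide it by adding a word of a secret random code. The probes supply the noise which makes this word pseudorandom.

Put $\theta=\eta(1-\eta)$ and $N_1=M(k+1)k'$. Let $\zeta$ be the distribution of a sum of Poisson$(\theta)$ many independent matrices $zx$, where $z$ comes from a probe and $x$ is a uniform row of length $k$. Define $\bar\zeta$ in the same way with rows of length $k+1$.

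**Lemma 5.1** *The advantages of $\mathcal H_{N_1}(\zeta)$ and $\mathcal H_{N_1}(\bar\zeta)$ are at most $\varepsilon_\delta(k',T')+2m2^{-k}$.*

**Proof of Lemma 5.1:** We apply Theorem 4 in dimension $k'$, with $d_0=0$ and a list of Poisson$(\Lambda)$ many matrices $zx$. Here $\Lambda=\theta k'^{\,\delta}$, so that $k^4/2\le\Lambda\le k'$. Keeping each matrix with probability $k'^{-\delta}$ leaves Poisson$(\theta)$ many, as required.

A nonzero linear form on matrices takes the value 1 on $zx$ with probability at least $1/(4L)$. Indeed, the probe picks a block on which the form is nonzero with probability at least $1/L$, and the choices of $z$ and $x$ each lose a factor of at most 2. So the form vanishes on the whole list with probability at most $e^{-\Lambda/(4L)}\le e^{-k^3/8}$. There are at most $2^{2k^2}$ forms. Moreover, the list is longer than $3\Lambda$ with probability at most $e^{-\Lambda}$. Hence we may take $R_0=3k'$ and $\rho=2^{-k}$. □

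Now run the scheme up to step b), take $R+t$ input examples, and form
$$\bar X=[X\mid v]=[0\mid d_0]+\sum_{i=1}^R d_i\,(x_i,b_i)+\sum_{i=1}^t(z_i+r_i)\,(x_i',b_i').$$

**Lemma 5.2** *a) If the inputs are LPN examples, then $v=Xs+y$ with $y$ as in (1). The pair $(X,y)$ is distributed as $(X_0+X_1,y)$, where $X_1\sim\zeta$ is independent of $(X_0,y)$ and none of these variables depends on $s$.*

*b) If the inputs are uniform, then $\bar X$ is distributed as $\bar X_0+\bar X_1$, where $\bar X_1\sim\bar\zeta$ is independent of $\bar X_0$.*

**Proof of Lemma 5.2:** The formula for $v$ is immediate. Conditioned on everything except $x_1,\dots,x_R$, the matrix $\sum d_ix_i$ is uniform among the matrices with columns in $V$. As $r_i\in V$, we may delete the summands $r_ix_i'$ from $X$ without changing the distribution of $(X,y)$.

Split the sequence of probes after the last one that fires. The head is empty if none fires. A given head followed by a tail of length $j$ has probability $\theta^j$ times a factor which depends only on the head. Thus the length of the tail is geometric with ratio $\theta$, independently of the head. Its generating function is
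$$\frac{1-\theta}{1-\theta x}=\exp\Big(\sum_{i\ge1}\frac{\theta^i}{i}(x^i-1)\Big).$$
The length is therefore the sum of a Poisson$(\theta)$ variable and an independent nonnegative integer variable.

Since reactions do not look ahead, $y$ does not depend on the tail. Each probe in the tail contributes an independent matrix $z_ix_i'$ to $X$. Let $X_1$ be the contribution of the Poisson part. This proves a).

For b), draw the bits $e_i'$ as dummy variables and repeat the argument with the uniform rows $(x_i,b_i)$ and $(x_i',b_i')$. □

The reduction chooses $B\in_U\mathbb F^{Mk\times N_1}$ and $S'=[S_1'\mid S_2']\in_U\mathbb F^{M\times N}$ once. For each example, it forms $[X\mid v]$, chooses $u_1\in_U\mathbb F^{N_1}$, and outputs
$$(u,\ v+S'u),\qquad\text{where }u=(u_1,\ Bu_1+X).$$
We compare its two output distributions with $\mathcal H_N(\chi)$ and with uniform strings.

Suppose first that the inputs are LPN examples. For fixed $B$ and $s$, the vector $Xs$ is a linear function of $u$. So the output is $(u,Su+y)$, where $S$ is uniform and independent of all pairs $(u,y)$. By Lemma 5.2 a), we can generate this output from examples $(u_1,Bu_1+X_1)$ of $\mathcal H_{N_1}(\zeta)$, by drawing $S$ and the pairs $(X_0,y)$ ourselves. On uniform strings, the same procedure makes $u$ uniform and independent of $y$, so it generates $\mathcal H_N(\chi)$. Lemma 5.1 bounds the advantage between the two.

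Suppose next that the inputs are uniform. For fixed $S_2'$, the output is an invertible linear image of $(u_1,\ Bu_1+X,\ S_1'u_1+v)$. By Lemma 5.2 b), this is an example of $\mathcal H_{N_1}(\bar\zeta)$ with secret $(B,S_1')$, shifted by the independent matrix $\bar X_0$. Lemma 5.1 bounds the advantage between this output and uniform strings.

Finally, $t>k$ occurs with probability at most $2^{-k}$ per example. Aborting in this case bounds the size of the reduction. Hence the advantage between its two output distributions is at most $\varepsilon_\delta(k,T')+2m2^{-k}$. Adding the three bounds proves Theorem 5. □

## 5 On Keeping a Block at Zero

For an integer $g\ge1$ we put
$$G=2g+1,\qquad W=17G^2,\qquad \alpha=2^{-20}/G,\qquad L_0=2^{W+2}.$$

**Theorem 6** *Suppose that $\eta\le1/144$, $a\ge W$, $q\ge1/\eta$, $L_0\le L\le\eta^{-1/8}$, and $(Lq)^{9/g}\le\eta^{-1/8}$. Then there is a scheme of rate $\eta$ whose noise is within distance $\eta^{\alpha L/(2L_0)}$ of $\nu$.*

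**Proof:** The idea is as follows. A probe that would destroy the zero block sets a flag, which moves the zero to another block. Flags are stored redundantly in a codeword, so it takes many errors to corrupt one. Corrupted flags violate parity checks, and each violated check creates a new zero block. In this way, additional zero blocks appear only at a rate of $O(1/g)$ per error or probe.

**Lemma 6.1** *For every even $P\ge2$, there are $P$ parity checks on $GP$ bits such that each bit occurs in at most 8 checks, each check involves at most $16G$ bits, and every word of weight $h\le\alpha P$ violates at least $4h$ checks.*

**Proof of Lemma 6.1:** See appendix A.

*The sites.* Let $P=2\lfloor L/L_0\rfloor$, so that $L/L_0\le P\le 2L/L_0$. The code defined by Lemma 6.1 has dimension at least $2gP$. Hence there are $2gP$ positions on which its codewords take all possible values. We distribute them among $P$ *sites*, giving each site $g$ *flags* and $g$ *switches*. Site $\sigma$ also owns the $\sigma$-th check.

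Let $\mathrm{rep}$ repeat each bit of a word $G$ times, and let $R=G^2P$. For $\beta\in\mathbb F^R$, let $\hat\beta\in\mathbb F^{GP}$ be its decoding by majority. We call a site $\sigma$ *active* for $\beta$ if at least one of the following holds:

- $\sigma=1$,
- $\hat\beta$ violates the check of $\sigma$,
- a switch of $\sigma$ equals 1 in $\hat\beta$.

The *window* $\beta|_\sigma$ consists of all copies of the flags of $\sigma$, of its switches, and of the bits in its check. It has at most $W$ bits and determines whether $\sigma$ is active.

*The blocks.* For each site $\sigma$ and each window value $p$ that makes $\sigma$ active, we reserve one block, named $(\sigma,p)$. This uses at most $2^WP\le L/2$ blocks. The other blocks are *spare*. Note also that $R\le L/2$.

Let $J=\lceil L/2\rceil$. For $j\in[J]$, define an affine map $Y_j:\mathbb F^R\to\mathbb F^M$ as follows. Block $(\sigma,p)$ of $Y_j(\beta)$ is $\beta|_\sigma+p$, padded with zeros. The first $j-1$ spare blocks are zero, and the remaining ones equal a fixed nonzero vector. Thus $Y_j(\beta)$ has one zero block for each active site, and $j-1$ further ones.

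We take $d_0=Y_j(0)$. The directions $d_1,\dots,d_R$ are the images of the unit vectors under the linear part of $Y_j$.

*The reactions.* The reaction $r_i$ is the image of $\mathrm{rep}(c_i)$ under the same linear map, for a codeword $c_i$. We prescribe the flags and switches of $c_i$, where those not mentioned are 0. If the probe lies in a spare block, then $c_i=0$. Otherwise it lies in some block $(\sigma,p)$. We divide the probes at site $\sigma$, in order of arrival, into groups of $g$.

- The $b$-th probe of the first group sets the $b$-th flag of $\sigma$ to the complement of the majority value of that flag in $p$.
- Each later group claims the two smallest unclaimed sites when its first probe arrives. Its $b$-th probe sets the $b$-th switch of both sites to 1. If two sites are no longer available, its probes receive $c_i=0$.

These rules do not look ahead, and each flag or switch is set by at most one probe. Let $c$ be the sum of the $c_i$ over the firing probes, and let $e=(e_1,\dots,e_R)$. Then (1) becomes
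$$y=Y_j(\beta)+\sum_{i\text{ fires}}z_i,\qquad\text{where }\beta=e+\mathrm{rep}(c).$$
Let $Z$ be the number of zero blocks of $y$. Put $\kappa=t+|e|$, where $|e|$ is the Hamming weight, and $\lambda=\lfloor\alpha P\rfloor$.

**Lemma 6.2** *If $\kappa=0$, then $Z=j$. If $\kappa\le\lambda$, then among the blocks without a firing probe, at least 1 and at most $j+9\kappa/g$ are zero.*

**Proof of Lemma 6.2:** For $\kappa=0$, only site 1 is active, which gives the first claim. In general, $\hat\beta=c+\hat e$, where $\hat e$ has weight $h\le|e|/g$. There are at most $t/g$ later groups, since each follows a full group. As $2t/g\le P$, all of them obtain their sites.

At most $8h$ checks are violated. At most $h+2t/g$ sites have a switch equal to 1 in $\hat\beta$. Hence at most $1+9\kappa/g$ sites are active, which proves the upper bound.

Call a site *spoiled* if $\hat e$ is nonzero on one of its flags or switches, or if a probe from one of its later groups fires. At most $h$ sites are of the first kind. Let $h'$ be the number of sites of the second kind. We claim that some active site is not spoiled.

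- If $h=h'=0$, take site 1.
- If $h\ge h'$ and $h>0$, then at least $4h>h+h'$ sites are active because their checks are violated.
- If $h'>h$, then at least $2h'>h+h'$ sites have a switch equal to 1 in $c$. One of them is not spoiled, so this switch also equals 1 in $\hat\beta$.

Let $\sigma$ be active and not spoiled, and let $p=\beta|_\sigma$. Block $(\sigma,p)$ of $Y_j(\beta)$ is zero. Suppose that it contains a firing probe. This must be the $b$-th probe of the first group, for some $b$. Then the $b$-th flag of $\sigma$ in $c$, and hence in $\hat\beta$, differs from its majority value in $p$. This contradicts $p=\beta|_\sigma$. So the block contains no firing probe and is zero in $y$. □

We now compare $Z$ with the number of zero blocks under $\nu$, which has the distribution
$$\pi_i=\binom{L-1}{i-1}q^{-(i-1)}(1-1/q)^{L-i}\qquad(1\le i\le L).$$
Let $Q(j,i)$ be the probability that $\kappa\le\lambda$ and $Z=i$ in the scheme with parameter $j$. Put $\xi=4\eta^{5/8}$, so that $L\xi\le4\eta^{1/2}\le1/3$.

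**Lemma 6.3** *For all $j\in[J]$ and $i\in[L]\setminus\{j\}$,*
$$1-Q(j,j)\le\xi\qquad\text{and}\qquad\pi_j\,Q(j,i)\le\xi\,\pi_i .$$

**Proof of Lemma 6.3:** For every $r\ge0$,
$$\Pr[\kappa=r]\le\eta^r\sum_{b\le r}\binom Rb\le((R+1)\eta)^r\le(L\eta)^r .\tag{2}$$
In particular $\Pr[\kappa\ge1]\le\xi$, which gives the first inequality. Since $q\ge L$, we have
$$1\le\frac{\pi_i}{\pi_{i+1}}=\frac{i(q-1)}{L-i}\le Lq\qquad(1\le i<L).\tag{3}$$
The second inequality for $i<j$ follows, because then $\pi_j\le\pi_i$ and $Q(j,i)\le\Pr[\kappa\ge1]$.

For $i>j$, condition on everything except the contents of the vectors $z_1,\dots,z_t$. At most $t$ blocks contain a firing probe. These blocks are independent and uniform, so each is zero with probability $1/q$. If $\kappa\le\lambda$, Lemma 6.2 bounds the conditional expectation of $(Lq)^{Z-j}$ by
$$(Lq)^{9\kappa/g}(L+1)^t\le(2\eta^{-1/4})^\kappa .$$
Together with (2) and (3), this yields
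$$\frac{\pi_j}{\pi_i}\,Q(j,i)\le(Lq)^{i-j}Q(j,i)\le\sum_{r\ge1}(2\eta^{5/8})^r\le\xi .\qquad\square$$

*Choosing $j$.* Restrict $\pi$ and $Q$ to indices in $[J]$, and use the norm $\|x\|=\max_j|x_j|/\pi_j$ on row vectors. Lemma 6.3 gives $\|x(I-Q)\|\le L\xi\|x\|\le\|x\|/3$. Therefore
$$\mu=\pi\sum_{r\ge0}(I-Q)^r$$
satisfies $\mu Q=\pi$ on $[J]$ and $\pi_j/2\le\mu_j\le3\pi_j/2$.

Weight the parameter $j$ by $\mu_j$. By Lemma 6.2, the resulting measure for $Z$ is $\pi$ restricted to $[J]$, plus an excess from outcomes with $\kappa>\lambda$ or $Z>J$. Put $\tau=(L\eta)^{\lambda+1}$. Since $q\ge1/\eta$ and $J>\lambda$,
$$\sum_{i>J}\pi_i\le(L/q)^J\le\tau .$$
By (2), the outcomes with $\kappa>\lambda$ contribute at most $\frac32\cdot2\tau$ to the excess. By Lemma 6.3, the other outcomes contribute at most $\frac32L\xi\tau\le\tau/2$.

After normalizing $\mu$, the distribution of $Z$ is thus at least $\pi/(1+4\tau)$ on $[J]$. Its distance from $\pi$ is at most
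$$5\tau\le5\eta^{7(\lambda+1)/8}\le\eta^{(\lambda+1)/2}\le\eta^{\alpha L/(2L_0)} .$$

*Symmetrizing.* Let $\Gamma$ be the group of linear maps which permute the blocks and apply an invertible matrix to each block. Two vectors lie in the same orbit exactly if they have the same number of zero blocks. Apply a uniform element of $\Gamma$ to all $d_i$, probes, and reactions.

The distribution of a probe is $\Gamma$-invariant. So the result is again a scheme, whose seed consists of $j$ and the group element. Both its noise and $\nu$ are uniform on each orbit. Their distance therefore equals the distance between the distribution of $Z$ and $\pi$. This proves Theorem 6. □

**Proof of Theorem 1:** Deleting response bits preserves both random keys and uniform strings, so we may assume $a=\lceil C\log n\rceil$. Put
$$\eta=k^{-\delta},\qquad g=\lceil648(C+2)/\delta^2\rceil .$$
For fixed $\delta$ we have $W=O(C^2)$. We can thus choose $A$, depending only on $\delta$, such that $\gamma\le\alpha\delta^2/(18L_0)$.

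If $L<L_0$, then $\gamma L\le1/2$, and the claim is trivial for $m\ge\sqrt n$. For smaller $m$, the inputs are linearly independent except with probability $2^{m-n}\le n^{-1/2}$. In that case the responses are exactly uniform.

Now let $L\ge L_0$. For large $n$ we have $1/q\le1/n\le\eta\le n^{-\delta^2/9}$ and $Lq\le n^{C+2}$. Hence both $L$ and $(Lq)^{9/g}$ are at most $n^{\delta^2/72}\le\eta^{-1/8}$. As $C\le\sqrt{\log n}$, we also have $a\ge W$ and $M\le k$. By Theorem 6, there is a scheme whose noise distribution $\chi$ is within $n^{-\gamma L}$ of $\nu$.

The dimension $N$ in Theorem 5 satisfies
$$N+M=M(k+1)(k'+1)\le k^{8/\delta}\le n .$$
Theorems 3 and 5 now bound the advantage by
$$m\,n^{-\gamma L}+6m2^{-k}+2^{M-n}+\varepsilon_\delta(k,T')+2\,\varepsilon_\delta(k',T').$$
For large $n$ we have $L\log n\le k-3$ and $M\le k\le n/2$. So the second and third terms add up to at most $m\,n^{-\gamma L}$. □

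## 6 Discussion

Under $\mathrm{LPN}_\delta$, Theorem 1 and appendix B determine the complexity of $RandomSelect(L,n,a)$ on random keys as $n^{\Theta(L)}$, for fixed $L$ and $a=O(\log n)$. In this range, the asymptotic security of random selection needs no assumption of its own. A family of attacks with exponent $o(L)$ would break LPN at every noise rate $k^{-\delta}$.

The exact exponent remains open. Theorem 2 comes within a factor $2/\delta$ of $L$ when $L=2^a$, but the constant $\gamma$ in Theorem 1 is meaningful only for very large $L$. Moreover, our bounds limit the number of examples. They do not capture the additional cost of linear algebra, which is part of the conjecture in [12].

Long responses, as used in [13], are also not covered. A second zero block has probability about $L2^{-a}$, so it must cost on the order of $a/\log n$ errors. Our windows grow with this ratio, and every window value may need its own block. Finally, all our results concern passive adversaries. It would be interesting to base the security of the $(n,k,L)^{++}$-protocol [13] against active attacks on LPN as well.

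## A The Proof of Lemma 6.1

**Proof:** We use the usual random construction of an expander code [16]. Each of the $GP$ bits sends 8 edges to independent uniform elements of a set of $P/2$ checks.

Fix a set of $h$ bits, where $1\le h\le\alpha P$, and expose its $8h$ edges one by one. Call an edge a *repeat* if an earlier one has the same check as its endpoint. Whatever happened before, this has probability at most $16h/P$. So the probability that some set of $h$ bits has at least $2h$ repeats is at most
$$\binom{GP}{h}\,2^{8h}\Big(\frac{16h}{P}\Big)^{2h}\le\Big(\frac{2^{16}e\,Gh}{P}\Big)^h\le\Big(\frac e{16}\Big)^h .$$
The sum over all $h\ge1$ is less than 1. Hence there is a graph in which every such set has fewer than $2h$ repeats.

A check which receives $r\ge2$ edges from the set accounts for $r-1\ge r/2$ repeats. Thus at most $4h$ edges end in such checks, and at least $4h$ checks receive exactly one edge.

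Now split each check into parts of at most $16G$ edges. This gives at most $P/2+8GP/(16G)=P$ checks, and we add empty ones to reach $P$. Each check requires the sum over its edges to be zero. Splitting does not decrease the number of checks with exactly one edge into a given set. All of these checks are violated by the word supported on that set. □

## B On Learning Random Keys in Time $n^{O(L)}$

The analysis in [12] supports the full rank of the linear system by experiments. For completeness, we prove the upper bound by the linearization argument of [4] and [12], applied to one response bit at a time.

**Theorem 7** *For fixed $L$ and $a=O(\log n)$, a uniformly random key of $RandomSelect(L,n,a)$ can be learned, up to order, in time $n^{O(L)}$ with probability $1-o(1)$.*

**Proof:** We may assume that the $M$ rows of the key are linearly independent, as this fails with probability at most $2^{M-n}$. Fix a response bit $i$, and put
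$$\ell_l(u,w_i)=f_l(u)_i+w_i,\qquad p=\ell_1\cdots\ell_L .$$
Given the index $l$, the pair $(u,w_i)$ is uniform on the hyperplane $\ell_l=0$.

A nonzero Boolean function of degree at most $L$ is nonzero on at least a $2^{-L}$ fraction of its domain. The support of $p$ has density exactly $2^{-L}$. So $p$ is the only nonzero function of degree at most $L$ which vanishes on all $L$ hyperplanes. Every other one is nonzero on an example with probability at least $2^{-L}/L$. By a union bound, Gaussian elimination on $O(n^L)$ examples finds $p$, except with exponentially small probability.

The affine functions $h$ with $hp=0$ form the span of the $\ell_l+1$. A second linear system therefore yields the span of the $\ell_l$. Among its nonzero elements, each $\ell_l$ vanishes on an example with probability $\frac12+\frac1{2L}$, and all others vanish with probability $\frac12$. Sampling identifies the $\ell_l$.

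It remains to match the forms found for different response bits. With probability $2^{1-L}/L$, an example makes $\ell_l$, and no other form of the first bit, vanish. Its index must then be $l$. On these examples, the form of bit $i\ge2$ which belongs to $f_l$ always vanishes, while each other form of that bit vanishes with probability $\frac12$. Thus $O(n)$ further examples determine the matching. □
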